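# Efficient Agnostic Learning of Unions of Boxes in Three and More Dimensions: Upper and Lower Bounds on the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Unions of $k$ axis-parallel boxes in a fixed dimension $d$ can be agnostically learned, to any fixed accuracy, from $\tilde O(k)$ examples. The improper polynomial-time algorithms of Darnstädt, Ries and Simon use $\tilde O(k^d)$ examples. We investigate how much of this increase is necessary.

We present a polynomial-time learner that works under every distribution and uses $\tilde O(k^{\kappa_d})$ examples for fixed accuracy, where $\kappa_3=11/5$ and $\kappa_d\le(\sqrt3-1)d+1/(3d)$. It also learns majority votes of decision trees with $k$ leaves in total.

We prove two lower bounds. Unconditionally, the exponent is at least $2d/3$ for uniform convergence over sum-of-squares relaxations and for predictors of low degree in the labels. For these methods, $\kappa_d$ cannot be improved by more than a factor of $9/8$. If sparse LPN and LWE are hard, then the exponent is at least $(d+1)/2$ for every polynomial-time learner. Under these assumptions, the best exponent in three dimensions lies between $2$ and $11/5$.

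## 1. Introduction

We study agnostic learning [2] of the class $\mathcal U_k$ of unions of at most $k$ axis-parallel boxes in $\mathbb R^d$. The learner receives examples from an arbitrary distribution $D$ on $\mathbb R^d\times\{0,1\}$. It must return a set $H$, not necessarily from $\mathcal U_k$, such that

$$\mathrm{er}_D(H)\le\inf_{C\in\mathcal U_k}\mathrm{er}_D(C)+\varepsilon , \tag{1}$$

where $\mathrm{er}_D$ is the probability of a wrong prediction. The dimension $d\ge2$ is a constant and $k$ grows.

The VC-dimension of $\mathcal U_k$ is $O(k\log k)$, and without noise a greedy algorithm learns the class efficiently from $\tilde O(k/\varepsilon)$ examples [3]. In the agnostic model, Darnstädt, Ries and Simon [1] obtain fast algorithms by enlarging the hypothesis class one dimension at a time. For a single box, this costs only logarithmic factors in the sample size. For $k$ boxes, every step multiplies the VC-dimension by about $k$ (Theorems 14, 16 and 18 in [1]), which leads to $\tilde O(k^d/\varepsilon^2)$ examples. We are not aware of a published polynomial-time learner with a smaller exponent. Recent work on fast geometric learners, such as [4], treats convex shapes in the plane.

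Daniely, Linial and Shalev-Shwartz [5] showed that the hardness of random constraint satisfaction can force efficient learners to use additional examples. Their approach applies to boxes if each of the $d$ variables of a random constraint is written into a coordinate of its own. This encoding stops at exponent $d/2$, because random constraints become easy to refute beyond that point (see [6]). Thus the range from $d/2$ to $d$ was left open. We narrow it from both sides. Let

$$\kappa_d=\min\left\{\frac{2d^2+b^2}{2(d+b)}\;:\;b\text{ even},\ \frac d2\le b\le d\right\}. \tag{2}$$

Our results are as follows:

- A polynomial-time algorithm achieves (1) with $\tilde O((k/\varepsilon)^{\kappa_d}/\varepsilon^2)$ examples (Theorem 10).
- Uniform convergence over the sum-of-squares relaxation, even of degree $k^{\Omega(1)}$, requires exponent $2d/3$. So do predictors of that degree in the labels (Theorem 14). These statements need no hardness assumption.
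- If sparse LPN and LWE are hard, then every polynomial-time learner requires exponent $(d+1)/2$ (Theorem 18).

| exponent of $k$ | $d=2$ | $3$ | $4$ | $5$ | $6$ | large $d$ |
|---|---|---|---|---|---|---|
| upper bound from [1] | 2 | 3 | 4 | 5 | 6 | $d$ |
| new upper bound | 3/2 | 11/5 | 3 | 11/3 | 22/5 | $\approx0.732\,d$ |
| lower bound, restricted methods | 4/3 | 2 | 8/3 | 10/3 | 4 | $2d/3$ |
| lower bound, all efficient learners (conditional) | 3/2 | 2 | 5/2 | 3 | 7/2 | $(d+1)/2$ |

The bounds meet for $d=2$. For $d\ge3$, which is our main concern, we do not determine the exact exponent. Our learner also has a worse dependence on $\varepsilon$ than the one in [1].

Several ingredients come from earlier work. The partition in Section 3 refines those of Overmars and Yap [7] and Chan [8]. The relaxation in Section 4 combines the Cauchy–Schwarz step from the refutation of constraints [9, 6, 10] with the use of Grothendieck's inequality in matrix learning [11]. The passage from expansion to sum-of-squares bounds is due to Grigoriev [12] and Schoenebeck [13]. Section 6 uses a bitwise passage from modulus $2$ to modulus $2^a$, as in [18], and errors with a sparse part and a small part, as in [19]. The main new steps are the decomposition in Lemma 6, the counting argument in Lemma 12 and the lifting argument in Lemma 17.

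Section 2 fixes the notation. Sections 3 and 4 develop the learning algorithm. Sections 5 and 6 contain the two lower bounds.

## 2. Notation, Assumptions and Basic Facts

### 2.1. Learners and Concept Classes

A *box* is a product of $d$ intervals of any kind. Let $\mathcal V_k$ consist of the sets

$$\{z:\ z\text{ lies in at least }\theta\text{ of the boxes }B_1,\dots,B_k\}.$$

This class contains $\mathcal U_k$. It also contains every majority vote of axis-parallel decision trees with $k$ leaves in total. We write $[a:b]=[a,b]\cap\mathbb Z$. Hidden constants may depend on $d$, and $\tilde O$ hides powers of $\log(k/\varepsilon)$.

**Definition 1.** *An* efficient agnostic learner *for $\mathcal U_k$ (or $\mathcal V_k$) achieves (1) for that class with probability at least $2/3$, for every $D$. Its running time and the time for evaluating its hypothesis are polynomial in $k$, $1/\varepsilon$ and the bit length of the points.*

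The confidence can be raised by repetition and validation. The *Rademacher complexity* of a class $\mathcal Q$ of real functions on $z_1,\dots,z_n$ is

$$\mathbb E_\sigma\sup_{f\in\mathcal Q}\frac1n\sum_t\sigma_tf(z_t),$$

where $\sigma$ is uniform in $\{\pm1\}^n$. We use three known facts.

**(F1)** [21, Chapter 26] Let $\mathcal Q$ be bounded, with Rademacher complexity at most $R$ on all sequences of length $n$. Let $\Lambda>0$. If $f\in\mathcal Q$ minimizes the loss $|\Lambda f(z)-y|$ on $n$ random examples to within $\varepsilon$, then its expected loss exceeds the optimum over $\mathcal Q$ by at most $2\Lambda R+\varepsilon$.

**(F2)** (Grothendieck's inequality, see [11]) If all vectors $u_i,v_j$ have norm at most $1$, then

$$\sum a_{ij}\langle u_i,v_j\rangle\le2\max_{x_i,y_j\in\{\pm1\}}\sum a_{ij}x_iy_j .$$

**(F3)** (Hanson–Wright inequality [20]) There is a constant $c>0$ such that, for every real square matrix $A$ and every $x>0$,

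$$\Pr[\sigma^TA\sigma\ge\mathrm{Tr}A+x]\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

### 2.2. Hardness Assumptions

The following assumptions are needed only in Section 6. Two distributions are *$a$-close* if every family of polynomial-size circuits distinguishes them with advantage at most $a$, once the size parameter is large enough.

**Assumption 2 (sparse LPN, cf. [14, 15]).** *For all constants $r\ge3$ and $\alpha<r/2$, there is $\gamma>0$ with the following property. Let $A$ have $\lfloor n^\alpha\rfloor$ independent uniform rows of weight $r$ from $\{0,1\}^n$. Let $x$ and $u$ be uniform binary vectors. Let $e$ have independent entries that equal $1$ with probability $n^{-\gamma}$. Then $(A,Ax+e\bmod2)$ and $(A,u)$ are $\frac12$-close.*

**Assumption 3 (LWE with polynomial modulus [16, 17]).** *Let $q$ be a power of two with $\lambda^2\le q\le\mathrm{poly}(\lambda)$, and let $W\le\mathrm{poly}(\lambda)$. Let $S\in\mathbb Z_q^{\lambda\times W}$, $x\in\mathbb Z_q^\lambda$ and $u\in\mathbb Z_q^W$ be uniform. Let $e$ have independent discrete Gaussian entries of standard deviation $\sqrt\lambda$, truncated to $[-\lambda,\lambda]$. Then $(S,xS+e)$ and $(S,u)$ are $\lambda^{-c}$-close for every constant $c$.*

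The next lemma is the argument of [5] in the form that we need. For a sequence of labeled points, $\mathrm{dis}(H)$ denotes the fraction on which $H$ errs.

**Lemma 4.** *Let $c>0$ be a constant. Suppose that for every $k$ there is a random sequence of $N$ labeled points with the following properties, where $N\to\infty$ and $N\le\mathrm{poly}(k)$.*

1. *The points have polynomially bounded integer coordinates and are distinct with probability $1-o(1)$.*
2. *The expectation of $\min_{C\in\mathcal U_k}\mathrm{dis}(C)$ is at most $\frac12-c$.*
3. *The sequence is $o(1)$-close to the same points with independent uniform labels.*

*Then every efficient agnostic learner for $\mathcal U_k$ uses $\Omega(N)$ examples for $\varepsilon=c/4$.*

Proof. Suppose that it uses $o(N)$ examples for infinitely many $k$. Run it on the uniform distribution over the given sequence, and accept if its hypothesis satisfies $\mathrm{dis}(H)\le\frac12-\frac c4$.

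With the original labels, Markov's inequality shows that $\min_C\mathrm{dis}(C)\le\frac12-\frac c2$ holds with probability at least $c$. Hence we accept with probability at least $2c/3$. With uniform labels, $H$ is independent of the labels of the $(1-o(1))N$ unseen points, so we accept with probability $o(1)$. This contradicts the third property. □

## 3. From Many Boxes to Three Factors

We first replace the unknown boxes by a slightly larger family of known ones.

**Lemma 5.** *From $\tilde O(k/\varepsilon)$ unlabeled examples, one can compute in polynomial time a family $\mathcal F$ of $\tilde O(k/\varepsilon)$ boxes such that the following holds with probability at least $0.95$. Every $C\in\mathcal V_k$ agrees, outside a set of probability at most $\varepsilon$, with a set $\{z:F(z)\ge\theta\}$. Here $F$ takes values in $[0:k]$ and is a linear combination of indicator functions of boxes from $\mathcal F$.*

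Proof. A first sample divides each axis into $M=\tilde O(k/\varepsilon)$ atoms, namely the observed values and the open gaps between them. By the $\varepsilon$-net theorem for intervals, with probability $0.99$ every gap has marginal probability at most $\varepsilon/(4dk)$.

Build a balanced binary tree with $\ell=O(\log M)$ levels over the atoms of each axis. A product of $d$ node intervals is a *canonical box*. Put $\pi=\varepsilon/(2k(2\ell)^d)$ and draw $O(\log(M)/\pi)$ further points. With probability $0.99$, they hit every canonical box of probability at least $\pi$. Let $\mathcal F$ consist of the canonical boxes that are hit. Each point contributes at most $\ell^d$ of them.

Shrink each of the $k$ boxes of $C$ by removing, on every axis, the at most two gaps that it meets only partly. Each shrunken box is a disjoint union of at most $(2\ell)^d$ canonical boxes. Discard those outside $\mathcal F$. Each of these two steps affects total probability at most $\varepsilon/2$. Let $F$ be the sum of the indicators of the remaining pieces. □

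Three maps $\mu,\rho,\chi$ on a common domain are said to have *size at most $\tau$* if $\mu$ takes at most $\tau$ values and each of the sets

$$P_\rho=\{(\rho(z),\rho(z')):\mu(z)=\mu(z')\},\qquad P_\chi=\{(\chi(z),\chi(z')):\mu(z)=\mu(z')\}$$

has at most $\tau$ elements.

**Lemma 6.** *For any $K$ boxes, one can construct in polynomial time maps $\mu,\rho,\chi$ of size $O(K^{\kappa_d})$ such that every linear combination of the indicators of the boxes has the form*

$$F(z)=F_1(\mu(z))+F_2(\rho(z))+F_3(\chi(z)). \tag{3}$$

*The maps are constant on the $O(K^d)$ cells of the grid spanned by the boxes.*

Proof. Let $b$ attain the minimum in (2), and put $s=K^{(d-b/2)/(d+b)}$. Since $b\ge d/2$, we have $1\le s\le\sqrt K$.

A *cut* divides an axis into a lower and an upper ray. It is *inside* an interval if both rays meet that interval. Every box has at most two cuts in each direction. All cuts together divide each axis into *elementary* intervals. Given $x$ cuts, counted with multiplicity, and a number $y\ge1$, we can split at no more than $y$ of them so that each piece has at most $x/y$ cuts inside: take every $(\lfloor x/y\rfloor+1)$-st cut.

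We build *regions* $I_1\times\dots\times I_d$ one direction at a time. Suppose that $I_1,\dots,I_{i-1}$ have been chosen, each with at most $2K/s$ cuts inside. A box is *active* if it has a cut inside one of these intervals. There are at most $2dK/s$ active boxes. Split axis $i$ into at most $2s+1$ intervals $I_i$, each of which has at most $2K/s$ cuts inside and at most $4dK/s^2$ cuts of active boxes inside. This yields $O(s^d)$ regions.

Fix a region. Call a box *complex* if it has inside cuts in at least two directions. Such a box is active when its second direction is processed. Hence there are $O(K/s^2)$ complex boxes.

For $j\le b$, split $I_j$ at the cuts of the complex boxes and at $O(K/s^2)$ further cuts, so that every piece has at most $s$ cuts inside. We call the resulting $O(K/s^2)$ pieces *medium* intervals. All three maps record the region of $z$. In addition:

- $\mu(z)$ records the medium intervals of $z_1,\dots,z_b$ and the elementary intervals of $z_{b+1},\dots,z_d$.
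- $\rho(z)$ records the elementary intervals of $z_1,\dots,z_{b/2}$.
- $\chi(z)$ records the elementary intervals of $z_{b/2+1},\dots,z_b$.

Within a region, the indicator of a complex box is a function of $\mu$. The indicator of any other box depends on at most one coordinate, so it is a function of one of the three maps. This proves (3).

The map $\mu$ takes

$$O\big(s^d(K/s^2)^b(K/s)^{d-b}\big)=O(K^d/s^b)$$

values. In a fixed region and a direction $j\le b$, only $O((K/s)\cdot s)=O(K)$ pairs of elementary intervals share a medium interval. Hence $|P_\rho|,|P_\chi|=O(s^dK^{b/2})$. By the choice of $s$, both bounds are $O(K^{\kappa_d})$. □

A *triple product* is a function $g_1(\mu(z))\,g_2(\rho(z))\,g_3(\chi(z))$ whose three factors take values in $[-1,1]$.

**Corollary 7.** *Let $F$ be as in (3), with values in $[0:k]$, and put $\Lambda=4(2+\ln(k+1))$. Then the indicator of $\{F\ge\theta\}$ is $\Lambda$ times a convex combination of triple products.*

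Proof. Expand the indicator of an interval of $\mathbb Z_{k+1}$ in characters. The coefficient at frequency $\nu\ne0$ has absolute value at most $1/(2\min\{\nu,k+1-\nu\})$. Thus the absolute values of all coefficients sum to at most $\Lambda/4$. Substitute (3) and take real parts. The cosine of a sum of three angles is a sum of four signed products of sines and cosines. Any unused weight is assigned to the zero function. □

## 4. From Three Factors to a Learning Algorithm

We regard $\mu,\rho,\chi$ as maps on the finite grid from Lemma 6. The following class relaxes the triple products.

**Definition 8.** *A function $f$ on the grid belongs to $\mathcal Q$ if there are vectors $(u_p)_{p\in P_\rho}$ and $(v_p)_{p\in P_\chi}$ of norm at most $1$ such that, for every fiber $X$ of $\mu$ and every $x\in\mathbb R^X$,*

$$\Big(\sum_{z\in X}x_zf(z)\Big)^2\le\sum_{z,z'\in X}x_zx_{z'}\big\langle u_{\rho(z),\rho(z')},\,v_{\chi(z),\chi(z')}\big\rangle . \tag{4}$$

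By the Schur complement, (4) is a linear matrix inequality in $f$ and the Gram matrix of the vectors. Hence $\mathcal Q$ is convex and is described by a semidefinite program of polynomial size. Its members satisfy $|f|\le1$. It contains every triple product, as the one-dimensional vectors $u_{a,a'}=g_2(a)g_2(a')$ and $v_{a,a'}=g_3(a)g_3(a')$ show.

**Lemma 9.** *If the maps have size at most $\tau$, then $\mathcal Q$ has Rademacher complexity $O(\sqrt{\tau/n})$ on every sequence $z_1,\dots,z_n$.*

Proof. Group the indices according to the value of $\mu$ into at most $\tau$ non-empty sets $S$. By the Cauchy–Schwarz inequality and (4),

$$\Big(\sum_t\sigma_tf(z_t)\Big)^2\le n\sum_S\frac1{|S|}\Big(\sum_{t\in S}\sigma_tf(z_t)\Big)^2\le n\sum_S\sum_{t,t'\in S}\frac{\sigma_t\sigma_{t'}}{|S|}\big\langle u_{\rho(z_t),\rho(z_{t'})},v_{\chi(z_t),\chi(z_{t'})}\big\rangle .$$

By (F2), the last expression is at most $2n\max_A\sigma^TA\sigma$. Here $A$ ranges over the at most $2^{2\tau}$ matrices obtained by replacing the vectors with signs.

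Each such $A$ is block diagonal, with entries $\pm1/|S|$ in block $S$. Therefore $\|A\|\le1$, $\|A\|_F^2\le\tau$ and $|\mathrm{Tr}A|\le\tau$. For $x\ge\tau$, (F3) and the union bound give

$$\Pr[\max_A\sigma^TA\sigma\ge\tau+x]\le2^{2\tau+1}e^{-cx}.$$

So the expected maximum is $O(\tau)$. Jensen's inequality completes the proof. □

We arrive at the upper bound.

**Theorem 10.** *For every fixed $d\ge2$, the class $\mathcal V_k$, and hence $\mathcal U_k$, has an efficient agnostic learner that uses $\tilde O((k/\varepsilon)^{\kappa_d}/\varepsilon^2)$ examples. Moreover, $\kappa_3=11/5$ and $\kappa_d\le(\sqrt3-1)d+1/(3d)$.*

Proof. Compute $\mathcal F$ by Lemma 5 and apply Lemma 6 to it. The resulting maps have size $\tau=\tilde O((k/\varepsilon)^{\kappa_d})$. Draw $O(\Lambda^2\tau/\varepsilon^2)$ labeled examples. By semidefinite programming, find $f\in\mathcal Q$ that minimizes the empirical mean of $|\Lambda f(z)-y|$ to within $\varepsilon$.

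Let $\mathrm{opt}=\inf_{C\in\mathcal V_k}\mathrm{er}_D(C)$. If Lemma 5 succeeds, then Corollary 7 shows that the optimal loss over $\mathcal Q$ is at most $\mathrm{opt}+\varepsilon$. By (F1), Lemma 9 and Markov's inequality, the loss of $f$ is then $\mathrm{opt}+O(\varepsilon)$ with probability $0.95$.

Let $\bar f$ be $\Lambda f$ clipped to $[0,1]$. Clipping does not increase the loss, and

$$\int_0^1\mathrm{er}_D(\{\bar f>\theta\})\,d\theta=\mathbb E|\bar f(z)-y| .$$

The sets $\{\bar f>\theta\}$ are nested. Thus $O(1/\varepsilon^2)$ further examples suffice to select one whose error is within $\varepsilon$ of the best, with probability $0.95$. Rescaling $\varepsilon$ gives the first assertion.

For $d=3$, the choice $b=2$ gives $11/5$. In general, put $b^*=(\sqrt3-1)d$. The fraction in (2) equals

$$b^*+\frac{(b-b^*)^2}{2(d+b)} .$$

The even integer nearest to $b^*$ lies in $[d/2,d]$, which gives the stated bound. □

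This bound and the values for $d\le4$ show that $\kappa_d\le3d/4=\frac98\cdot\frac{2d}3$ for every $d\ge2$.

## 5. The Limits of Relaxations and Low-Degree Predictors

In Section 5.1, we construct almost $k^{2d/3}$ points and $k$ boxes such that every small non-empty set of these points meets many boxes an odd number of times. In Section 5.2, we draw the consequences for learning.

### 5.1. An Expanding System of Points and Boxes

Let $L$ be a constant multiple of $6$, and let $n$ be large. Each coordinate of a point is a string of $L$ symbols from $[1:n]$. We identify strings with their lexicographic ranks, so that a prefix specifies an interval.

For all $i<j$ and $p\in[1:L]$, take all boxes that prescribe the first $p$ symbols of coordinate $i$ and the first $L+1-p$ symbols of coordinate $j$. Every point lies in $r=\binom d2L$ of these boxes, and there are $rn^{L+1}$ boxes in total.

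Let $S$ be a set of points. Its *$(i,p)$-classes* are formed by the points that agree in the first $p$ symbols of coordinate $i$. Let $c_{ip}(S)$ be the number of these classes, and put

$$w(S)=\sum_{i=1}^d\sum_{p=1}^L\big(|S|-c_{ip}(S)\big),\qquad a=\frac{2dL}3-1 .$$

**Lemma 11.** *There is a set $Z$ of at least $n^{a-1}/2$ points such that*

$$w(S)\le a(|S|-1)\quad\text{for all }S\subseteq Z\text{ with }1\le|S|\le n^{1/(2dL)}. \tag{5}$$

Proof. Draw $N=n^{a-1}$ independent uniform points. On $t$ of them, there are at most $t^{dLt}$ possible systems of classes. A system of weight $w$ occurs with probability at most $n^{-w}$. A violation of (5) means $w\ge a(t-1)+1$. The expected number of violating $t$-sets is therefore at most

$$N^tt^{dLt}n^{-a(t-1)-1}=N(t^{dL}/n)^t\le Nn^{-t/2}.$$

The sum over $t\ge2$ is $O(N/n)$. Delete one point from every violating set. This also removes duplicates. □

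**Lemma 12.** *Let $T\subseteq Z$ have $t$ points, where $1\le t\le n^{1/(2dL)}$. Then at least $t/(5dL)$ boxes contain an odd number of points of $T$.*

Proof. Let $\Delta$ be the number of these boxes. A class of $T$ is *small* if it has at most five points. A small class is *clean* if none of its points lies in a box with exactly $1$, $3$ or $5$ points of $T$. For each $(i,p)$, at most $5\Delta$ small classes are not clean.

Let $S$ be a clean $(j,p)$-class. For $i\ne j$, the $(i,L+1-p)$-classes of $S$ are intersections of $T$ with boxes. The $(j,L)$-classes of $S$ are disjoint unions of such intersections. Hence:

(∗) All $(j,L)$-classes of $S$ have even size, and so do all $(i,L+1-p)$-classes of $S$, for every $i$.

In particular, a clean class has two or four points.

Fix $q\in[1:L/2]$ and put $Q=L+1-q$. We will show that

$$\sum_i\big(c_{iq}(T)+c_{iQ}(T)\big)\le\frac{2dt}3+10d\Delta . \tag{6}$$

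A *twin* is a clean $(i,Q)$-class with two points. A *block* is a $(j,q)$-class. Twins and blocks from different coordinates count as different objects.

By (∗), the points of a twin agree completely in its own coordinate and in the first $q$ symbols of every coordinate. So every twin lies in exactly $d$ blocks. Let $e(B)$ be the number of twins in the block $B$, and note that $e(B)\le d|B|/2$.

If coordinate $i$ has $e_i$ twins, then $c_{iQ}(T)\le t/4+e_i/2+5\Delta$. Consequently, the left-hand side of (6) is at most

$$\frac{dt}2+5d\Delta+\sum_B\varphi(B),\qquad\text{where }\ \varphi(B)=1-\frac{|B|}4+\frac{e(B)}{2d}\le1 . \tag{7}$$

Call two points *close* if they agree in the first $Q$ symbols of every coordinate. If a close pair agrees completely in $x$ coordinates, then (5) gives $xL+(d-x)L/2\le2dL/3$. Thus $x\le d/3$.

Call a point *special* if it lies in a clean block of size two. By (∗), this block is a close pair. The partner of a special point therefore lies in all its classes at levels $q$ and $Q$. It follows that a special point forms twins only with its partner. It also follows that it lies in at most $d/3$ twins and in at most $d/3$ clean blocks of size two.

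Let $s(B)$ be the number of special points in $B$. We bound $\varphi(B)$ by case analysis.

**Case 1:** $|B|\ge6$. Here $2e(B)\le d(|B|-s(B))+d\,s(B)/3$. Hence $\varphi(B)\le1-s(B)/6$.

**Case 2:** $B$ is clean, $|B|=4$ and $s(B)>0$. Then $B$ contains a special point and its partner. By (∗), the other two points are close as well. Twins occur only within these two pairs. So $e(B)\le2d/3$ and $\varphi(B)\le1/3$.

**Case 3:** $B$ is clean, $|B|=4$ and $s(B)=0$. We claim that $e(B)\le4d/3$, so that $\varphi(B)\le2/3$. View the twins as edges on $B$.

- If some point is isolated, then each coordinate contributes at most one twin. Thus $e(B)\le d$.
- If the components are two pairs, then by (5) each pair agrees completely in at most $2d/3$ coordinates. Thus $e(B)\le4d/3$.
- If $B$ is connected, then $c_{ip}(B)=1$ for $p\le q$. By (∗), $c_{ip}(B)\le2$ for $p\le Q$. On each of the remaining $q-1$ levels, every twin contributes $1$ to $w(B)$. Hence
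$$w(B)\ge d(q+2Q)+(q-1)e(B)=2dL+d+(q-1)(e(B)-d).$$
Since $w(B)<2dL$ by (5), we get $e(B)<d$.

**Case 4:** $B$ is clean and $|B|=2$. Then $e(B)\le d/3$, and so $\varphi(B)\le2/3=|B|/6+s(B)/6$.

In Cases 1–3, we have $\varphi(B)\le|B|/6-s(B)/12$. Each of the at most $5d\Delta$ remaining blocks violates this inequality by at most $1$. When we sum over all blocks, a special point contributes at most

$$\frac d3\cdot\frac16-\frac{2d}3\cdot\frac1{12}=0$$

to the terms involving $s(B)$. Therefore $\sum_B\varphi(B)\le dt/6+5d\Delta$, and (6) follows from (7).

Summing (6) over $q$ gives $w(T)\ge2dLt/3-5dL\Delta$. By (5), $w(T)\le(2dL/3-1)t$. Hence $\Delta\ge t/(5dL)$. □

Let $\partial T$ denote the set of boxes that contain an odd number of points of $T$.

**Corollary 13.** *For all $d\ge2$ and $\eta>0$, there are constants $r$ and $\gamma>0$ such that the following holds for all large $k$. There are at most $k$ boxes and a set $Z$ of at least $k^{2d/3-\eta}$ points, each lying in exactly $r$ boxes, such that $|\partial T|\ge\gamma|T|$ for all $T\subseteq Z$ with $|T|\le k^\gamma$.*

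Proof. The ratio $(a-1)/(L+1)$ tends to $2d/3$ as $L$ grows. Fix a large $L$ and take the largest $n$ with $rn^{L+1}\le k$. □

### 5.2. Consequences for Learning

Given a family of boxes, introduce a variable $\xi_B\in\{0,1\}$ for each of them. The union of the selected boxes has the indicator

$$U_z(\xi)=1-\prod_{B\ni z}(1-\xi_B).$$

A *pseudo-expectation of degree $\ell$* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $\ell$, modulo $\xi_B^2=\xi_B$, that maps $1$ to $1$ and is non-negative on squares of polynomials of degree at most $\ell/2$. The *sum-of-squares relaxation of degree $\ell$* is the class of all functions $z\mapsto\tilde{\mathbb E}U_z$.

We say that a learner has *degree $\ell$* if, for fixed sample points and a fixed test point, its probability of predicting $1$ is a polynomial of degree at most $\ell$ in the labels. Its dependence on the points and its running time are unrestricted.

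**Theorem 14.** *For all $d\ge2$ and $\eta>0$, there are $\delta,\varepsilon_0>0$ such that the following holds for all large $k$.*

1. *There are at most $k$ boxes and at least $k^{2d/3-\eta}$ points such that the sum-of-squares relaxation of degree $k^\delta$ has Rademacher complexity at least $\varepsilon_0$ on every non-empty subset of these points.*
2. *A learner of degree $k^\delta$ needs $\Omega(k^{2d/3-\eta})$ examples if its expected error is to be at most $\inf_{C\in\mathcal U_k}\mathrm{er}_D(C)+\varepsilon_0$ for every $D$.*

Proof. Use Corollary 13, and put $\delta=\gamma/2$ and $\varepsilon_0=2^{-r-1}$.

1. We follow [12, 13]. Fix $\sigma\in\{\pm1\}^Z$, put $\ell=\gamma k^\gamma/2$, and write $X_S=\prod_{B\in S}(1-2\xi_B)$. For $|S|\le\ell$, define
$$\tilde{\mathbb E}X_S=\prod_{z\in T}(-\sigma_z)\quad\text{if }S=\partial T\text{ for some }T\text{ with }|T|\le k^\gamma/2,$$
and $\tilde{\mathbb E}X_S=0$ otherwise. By Corollary 13, the set $T$ is unique.

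   Call two sets of size at most $\ell/2$ equivalent if their symmetric difference is such a set $\partial T$. This relation is transitive. Indeed, the symmetric difference of two witnesses has at most $k^\gamma$ points and a boundary of size at most $\ell$, so it has at most $\ell/\gamma=k^\gamma/2$ points. The matrix $(\tilde{\mathbb E}X_SX_{S'})$ thus consists of one block of the form $vv^T$ for each equivalence class. Hence $\tilde{\mathbb E}$ is a pseudo-expectation.

   We have $U_z=1-2^{-r}\sum_{S\subseteq\partial\{z\}}X_S$. When $\sigma_z\tilde{\mathbb E}U_z$ is averaged over $\sigma$, only the term with $T=\{z\}$ survives. The average is $2^{-r}$ for every $z$.

2. Choose $\xi$ uniformly and put $y_z=\sum_{B\ni z}\xi_B\bmod2$. Let $D$ be uniform on these labeled points. Every label is uniform. With probability $2^{-r}$, no box containing $z$ is selected, and then $y_z=0$. So the union of the selected boxes has expected error $\frac12-2^{-r}$.

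   By Corollary 13, the labels are $\lfloor k^\gamma\rfloor$-wise independent. The label of an unseen point is therefore uncorrelated with every monomial of degree at most $k^\delta$ in the other labels. With $s$ examples, the expected error of the learner is at least $\frac12(1-s/|Z|)$. This forces $s\ge2^{-r}|Z|$. □

It has been conjectured that noisy sparse parities are pseudorandom whenever the system has no short linear dependency (see [14, 22]). For constant sparsity, this conjecture and Lemma 4 would extend the exponent $2d/3$ to all efficient learners. We do not rely on it, since its analogue for polylogarithmic sparsity and quasi-polynomially many equations is false [23]. The next section uses only uniformly random instances.

## 6. The Limits of Arbitrary Efficient Learners

We turn every random equation into many labeled points, by adding all possible masks to the names of its variables. This requires many right-hand sides for the same equations, with large errors confined to a few common rows. Section 6.1 provides them, and Section 6.2 constructs the points. Assumptions 2 and 3 are in force throughout.

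### 6.1. Many Right-Hand Sides with Few Corrupted Rows

Fix $r\ge3$. Take $r$ groups of $n$ variables each, and put $m=\lfloor n^{(r-1)/2}\rfloor$. Let $A\in\{0,1\}^{m\times rn}$ have independent rows, each of which selects one uniform variable from every group.

**Lemma 15.** *There is $\gamma>0$ such that, for noise rate $n^{-\gamma}$, the pairs $(A,Ax+e\bmod2)$ and $(A,u)$ are $n^{-\gamma}$-close.*

Proof. Apply Assumption 2 with $rn$ variables and $\alpha=r/2-1/4$. Let $\gamma$ be the minimum of $1/20$ and the constant that it provides. A constant fraction of the equations has one variable in each group. With probability $1-o(1)$, these equations suffice for $\lceil n^{3\gamma}\rceil$ systems of $m$ rows.

In each system, add the image of a fresh uniform assignment to the right-hand side, and add independent noise that raises the rate to $n^{-\gamma}$. We obtain independent copies of one of the two distributions in the lemma. If a circuit distinguished these with advantage $n^{-\gamma}$, then by Hoeffding's inequality its acceptance frequency would identify the distribution with probability $1-o(1)$. □

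Put $\lambda=\lfloor n^{\gamma/2}\rfloor$. Let $q=2^a$ satisfy $\lambda^2\le q\le\mathrm{poly}(n)$, and put $\zeta=a\lambda n^{-\gamma}=O(n^{-\gamma/2}\log n)$.

**Lemma 16.** *For every $W\le\mathrm{poly}(n)$, there is an efficiently samplable random matrix $\Xi\in\mathbb Z^{m\times W}$ with the following properties.*

1. *Each row of $\Xi$ lies in $[-\lambda,\lambda]^W$ with probability at least $1-\zeta$.*
2. *If $G\in\mathbb Z_q^{rn\times W}$ is uniform and $A,G,\Xi$ are independent, then $(A,AG+\Xi\bmod q)$ is $2\zeta$-close to $A$ together with a uniform matrix.*

Proof. Let $E=\sum_{i<a}2^iE_i$, where the matrices $E_i\in\{0,1\}^{m\times\lambda}$ have independent entries that equal $1$ with probability $n^{-\gamma}$. Let $S\in\mathbb Z_q^{\lambda\times W}$ be uniform, and let $E'\in\mathbb Z^{m\times W}$ have independent entries as in Assumption 3. Put

$$\Xi=ES+E'.$$

A row of $E$ is non-zero with probability at most $\zeta$. This proves the first property.

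Let $T\in\mathbb Z_q^{rn\times\lambda}$ be uniform. A column of $AT+E$ has the form $\sum_{i<a}2^i(Ax_i+e_i)$ with uniform binary vectors $x_i$. Consider the hybrids

$$\sum_{i<j}2^i(Ax_i+e_i)+2^ju\qquad(0\le j\le a),$$

where $u\in\mathbb Z_q^m$ is uniform. The vector $Ax_j+e_j+2u$ is distributed as $(Ax_j+e_j\bmod2)+2u$. By Lemma 15, consecutive hybrids are therefore $n^{-\gamma}$-close, even given $A$. Treating the $\lambda$ columns in turn, we see that $(A,AT+E)$ is $\zeta$-close to $(A,X)$ with $X$ uniform.

We may generate $G$ as $G'+TS$ with a fresh uniform matrix $G'$. Then

$$AG+\Xi=AG'+(AT+E)S+E'.$$

Replace $AT+E$ by $X$. Then replace the $m$ rows of $XS+E'$ by uniform rows, one at a time. By Assumption 3, the second step costs less than $\zeta$. □

### 6.2. From Equations to Points and Boxes

Fix constants $b\ge2$ and $L\ge3$. Put $\Sigma=[0:b-1]^t$, $n=b^t$ and $r=(d-1)L$. Index the groups of variables by $(i,j)\in[2:d]\times[1:L]$, and the variables of each group by $\Sigma$. From now on, $e$ denotes a row of $A$, and $e_{ij}\in\Sigma$ is its variable in group $(i,j)$.

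For every row $e$ and every *mask* $h=(h_1,\dots,h_L)\in\Sigma^L$, we define a point $z(e,h)$ by

$$z_1=(h_1,\dots,h_L),\qquad z_i=(h_L+e_{iL},\dots,h_1+e_{i1})\quad(2\le i\le d).$$

Addition takes place in $\mathbb Z^t$. The coordinates are thus strings over $[0:2b-2]^t$, which we again identify with their lexicographic ranks. Since $m^2\le n^{r-1}$, the rows are distinct with probability $1-o(1)$. In that case all $N=mn^L$ points are distinct.

A box of *type $(i,j)$* prescribes the first $j$ symbols of $z_1$ and the first $L+1-j$ symbols of $z_i$. The box of this type that contains $z(e,h)$ reveals $h_1,\dots,h_j$ and $h_j+e_{ij},\dots,h_L+e_{iL}$. Hence it determines

$$e_{ij}\quad\text{and}\quad h+\sigma_{ij}(e),\qquad\text{where }\ \sigma_{ij}(e)=(0,\dots,0,e_{i,j+1},\dots,e_{iL}). \tag{8}$$

We next define the labels. Regard $\Sigma^L$ as $[0:b-1]^{tL}$. For $v\in\Sigma^L$, put $|v|=\sum_lv_l$ and

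$$\beta_v(x)=\prod_l\binom{x_l}{v_l}.$$

Then $\sum_v\beta_v(h)=2^{|h|}\le2^{btL}$, which is polynomial in $n$. Let $q$ be the smallest power of two that is at least $\lambda^2$ and at least $16\lambda2^{btL}$.

Let $G$ be a uniform matrix over $\mathbb Z_q$ with one row for each variable and one column for each $v$. Let $\Xi$ have $m$ rows and the same columns. For each of the $O(\log n)$ possible degrees $|v|$, draw the columns of that degree by an independent application of Lemma 16. Define, modulo $q$,

$$g_{ij}(e,h)=\sum_vG[(i,j,e_{ij}),v]\;\beta_v(h+\sigma_{ij}(e)),$$

$$Y(e,h)=\sum_{i,j}g_{ij}(e,h)+\sum_v\Xi[e,v]\,\beta_v(h). \tag{9}$$

The point $z(e,h)$ gets label $0$ if $Y(e,h)\in[0,q/2)$, and label $1$ otherwise.

**Lemma 17.** *The pair $(A,Y)$ is $o(1)$-close to $A$ together with independent uniform values from $\mathbb Z_q$.*

Proof. By Vandermonde's identity,

$$\beta_v(h+\sigma)=\sum_{v'\le v}\beta_{v-v'}(\sigma)\,\beta_{v'}(h),$$

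and the coefficient for $v'=v$ is $1$. Therefore $Y(e,h)=\sum_vM[e,v]\beta_v(h)$ with

$$M[e,v]=(AG+\Xi)[e,v]+R[e,v].$$

Here $R[e,v]$ is efficiently computable from $A$ and the columns of $G$ of degree larger than $|v|$.

Let $M_\ell$ be obtained from $M$ by replacing all columns of degree less than $\ell$ with independent uniform columns. In $M_\ell$, the columns of degree $\ell$ of $G$ and $\Xi$ enter only through the corresponding columns of $AG+\Xi$. Given $A$ and these columns, we can generate $M_\ell$ by sampling all higher-degree columns of $G$ and $\Xi$ ourselves. If the given columns are uniform instead, the same procedure generates $M_{\ell+1}$.

By Lemma 16, each of these $O(\log n)$ steps costs at most $2\zeta$. So $(A,M)$ is $o(1)$-close to $A$ together with a uniform matrix. Finally, the matrix $(\beta_v(h))_{h,v}$ is triangular with ones on the diagonal when its indices are ordered by degree. It is thus invertible modulo $q$, and uniform coefficients give uniform values. □

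**Theorem 18.** *Suppose that Assumptions 2 and 3 hold. For all $d\ge2$ and $\eta>0$, there is $\varepsilon_0>0$ such that every efficient agnostic learner for $\mathcal U_k$ uses $\Omega(k^{(d+1)/2-\eta})$ examples for accuracy $\varepsilon_0$.*

Proof. We have verified the first and the third condition of Lemma 4. For the second, note that by (8) the value $g_{ij}(e,h)$ depends only on the box of type $(i,j)$ that contains $z(e,h)$. Let $C$ be the union of all occupied boxes whose value lies outside $[q/(8r),3q/(8r)]$.

Fix a point. Its $r$ values $g_{ij}$ are independent and uniform, because each contains its own coefficient of $\beta_0=1$. They are also independent of $\Xi$. Hence the label of the point is uniform, and the point lies outside $C$ with probability $(4r)^{-r}-o(1)$ or more.

Outside $C$, the first sum in (9) lies in $[q/8,3q/8]$. With probability $1-O(\zeta\log n)=1-o(1)$, the second sum has absolute value at most $\lambda2^{btL}\le q/16$. If both events occur, the label is $0$. It follows that

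$$\mathbb E\,\mathrm{dis}(C)\le\tfrac12-(4r)^{-r}+o(1).$$

The number of boxes is at most

$$r(2b-1)^{t(L+1)}\le rn^{(L+1)(1+1/\log_2b)},$$

while $N=\Theta(n^{((d+1)L-1)/2})$. The ratio of the two exponents tends to $(d+1)/2$ as $L$ and $b$ grow. Fix them so that this ratio exceeds $(d+1)/2-\eta$. For a given $k$, take the largest $t$ for which the bound on the number of boxes is at most $k$. Then $N=\Omega(k^{(d+1)/2-\eta})$, and Lemma 4 applies. □

In the terminology of [1], an algorithm solves $\mathrm{MinDis}(\mathcal U_k,\mathcal H_{k,n})$ if, on every sample of size $n$, it returns a member of $\mathcal H_{k,n}$ that errs no more often than the best member of $\mathcal U_k$.

**Corollary 19.** *Suppose that Assumptions 2 and 3 hold, and that $\mathrm{MinDis}(\mathcal U_k,\mathcal H_{k,n})$ is solvable in polynomial time with hypotheses that can be evaluated in polynomial time. Then there is no $\eta>0$ for which the VC-dimension of $\mathcal H_{k,n}$ is at most $k^{(d+1)/2-\eta}\,\mathrm{polylog}(n)$.*

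Proof. Otherwise, uniform convergence over $\mathcal H_{k,n}$ would yield an efficient agnostic learner with $\tilde O(k^{(d+1)/2-\eta})$ examples for every fixed accuracy. This contradicts Theorem 18 with $\eta/2$ in place of $\eta$. □
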